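# Estimation of the incubation time distribution from exact exposure times and rounded times of onset

Claude

*Autonomous unpublished manuscript*

**Abstract.** If exposure and symptom onset are both recorded in days, only the daily averages of the incubation time distribution function are identifiable. We ask what happens if onset is still recorded in days, or intervals of days, while the exposure time is known exactly. The whole distribution function then becomes identifiable, and the nonparametric maximum likelihood estimator has three optimal rates at once: $n^{1/2}$ for averages over a recorded day, $n^{2/5}$ for averages over other 24-hour periods, and $n^{1/5}$ for the distribution function itself. We derive all three limit distributions. The first is normal and efficient. The other two come from a system of coupled convex regressions, which is pinned at whole days. Confidence intervals for the daily averages based on the observed Fisher information remain valid, although the number of fitted point masses tends to infinity.

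*AMS subject classifications:* 62G05, 62N01, 62G20.

*Keywords:* incubation time, double interval censoring, deconvolution, invelope, Fisher information, confidence intervals.

## 1. Introduction

Neither end of an incubation period is usually observed. A person is exposed during an interval $[0,E]$, is infected at a time $I$ in this interval, and develops symptoms at time $S=I+U$. We want to estimate the distribution function $F_0$ of the incubation time $U$. As in [14] and [5], $I$ is uniform on $[0,E]$ given $E$, and $U$ is independent of $(E,I)$.

Days are counted from the start of exposure. Of $S$ we only learn an interval $(S_L,S_R]$ with integer endpoints that contains it. For a distribution function $F$ and a function $\Phi$, put

$$\mathbb F(x)=\int_{-\infty}^xF(u)\,du,\qquad \bar F(x)=\mathbb F(x)-\mathbb F(x-1),$$

$$T\Phi(e,l,r)=\Phi(r)-\Phi(l)-\Phi(r-e)+\Phi(l-e).$$

Up to terms not involving $F$, the log likelihood of an i.i.d. sample is

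$$\ell(F)=\sum_{i=1}^n\log T\mathbb F(E_i,S_{L,i},S_{R,i}).\tag{1.1}$$

Groeneboom [5] takes the $E_i$ to be integers. Then (1.1) depends only on the daily averages $\bar F(k)$, and he obtains $\sqrt n$ asymptotic normality for these finitely many parameters. In [6] he treats the case where $E$ and $S$ are both continuous and exactly observed. There the nonparametric maximum likelihood estimator (MLE) of $F_0(x)$ has rate $n^{1/3}$ and a Chernoff limit. The combination of continuous $E$ with rounded $S$ is mentioned in [5] and set aside.

This combination is natural: exposure may end with the departure of a flight, while onset is reported by date. *Does precise knowledge of the exposure time undo the rounding of the onset time, and do the daily averages keep their $\sqrt n$ theory?* We show that the answer to both questions is yes. The price of rounding is that the rate for $F_0(x)$ drops from $n^{1/3}$ to $n^{1/5}$.

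The reason can be read from (1.1). Each term evaluates the convex function $\mathbb F$ at two integers and at two points with a common, continuously distributed fractional part. The integers are visited by a positive fraction of the sample. Everywhere else we face convex regression problems, which interact at points a whole number of days apart.

We know of no earlier pointwise limit theory for the MLE of a continuous incubation time distribution with interval censored onset. For a single convex function the local limit is the "invelope" of Groeneboom, Jongbloed and Wellner [8, 9], and Doss [2] studies a version with a prescribed value at one point. Groeneboom and Jongbloed [7] note that interaction between points one unit apart obstructs the usual proofs in uniform deconvolution. Coupled *monotone* limits occur for competing risks in [11], from which we take the plan of combining tightness with uniqueness of a limit problem.

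Our main tool is a perturbation of the MLE with a periodic weight, which localizes all interacting points together. Local perturbation arguments for shape constrained estimators appear in [9], [3] and [13]. The weighted form used here is modelled on Caccioppoli inequalities, and its random scale on the minimal radius of stochastic homogenization [4]. For the daily averages we approximate a least favorable direction, as in [12].

### 1.1. Outline of the paper

Section 2 gives identifiability, the limit distributions and the optimality of the rates. Section 3 discusses computation and the optimality conditions, and Section 4 treats confidence intervals. The theorems are proved in the appendix.

## 2. The nonparametric model

As in [5], we fix an integer upper bound $M$ for the incubation time. Let $\mathcal F$ be the set of distribution functions of probability measures on $[0,M]$. We assume the following throughout.

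**(C1)** $F_0\in\mathcal F_\kappa$ for some $\kappa>0$. This means that $F_0\in\mathcal F$ has a density $f_0$ that is continuous on $[0,M]$, with $\kappa\le f_0\le1/\kappa$ there.

**(C2)** $E$ has a piecewise Lipschitz density $f_E$, with finitely many pieces. It vanishes outside $[\epsilon,M_2]$, where $\epsilon>0$ and $M_2$ is an integer, and is bounded away from zero on an interval $[e_0,e_1]$ with $e_1-e_0>1$.

**(C3)** There are numbers $\alpha_{lr}\ge0$, for integers $0\le l<r\le N=M+M_2$, such that $\sum_{l<k\le r}\alpha_{lr}=1$ and $\alpha_{k-1,k}>0$ for $k=1,\dots,N$. Given $(E,I,U)$, each interval $(l,r]$ containing $S$ is reported with probability $\alpha_{lr}$.

Condition (C3) is coarsening at random, which makes (1.1) the log likelihood. Plain rounding is the case $\alpha_{k-1,k}=1$.

Let $\hat F_n$ be any measurably chosen maximizer of (1.1) over $\mathcal F$ with finitely many atoms (see Section 3). Its integral is $\hat{\mathbb F}_n$ and its one-day average is $\bar F_n$. We write

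$$D=\hat{\mathbb F}_n-\mathbb F_0,\qquad D'=\hat F_n-F_0 .$$

Derivatives are right derivatives, and $c,C$ denote positive constants that may change from line to line.

Write $E=i-\theta$, with $i$ an integer and, almost surely, $\theta\in(0,1)$. We call $\theta$ the *phase* and $z=(i,l,r)$ the *label* of the observation. Labels with $l-i\ge M$ cannot occur and are discarded. Put

$$w_z(\theta)=\alpha_{lr}\frac{f_E(i-\theta)}{i-\theta},\qquad \int g\,d\mu=\sum_z\int_0^1g(\theta,z)w_z(\theta)\,d\theta .$$

An observation has $\mu$-density $q_F=T\mathbb F$. We write $q_0=q_{F_0}$ and $\hat q=q_{\hat F_n}$, and denote the true and empirical measures by $Q_0$ and $\mathbb Q_n$.

A *direction* is a bounded measurable function $\Phi$ that is zero on $(-\infty,0]$ and constant on $[M,\infty)$. For example, $D$ is a direction, and $TD=\hat q-q_0$. Let

$$\Phi^\circ=(\Phi(k))_{k=1}^M,\qquad \Phi_\theta=(\Phi(\theta+j))_{j=0}^{M-1}.$$

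The definition of $T$ determines vectors $u_z,v_z\in\mathbb R^M$ such that, for all directions,

$$T\Phi(\theta,z)=u_z^T\Phi^\circ+v_z^T\Phi_\theta .\tag{2.1}$$

By (C3), $\sum_{l,r}\alpha_{lr}T\Phi(e,l,r)=\sum_{k=1}^NT\Phi(e,k-1,k)$, which telescopes to zero. Hence

$$\int T\Phi\,d\mu=0.\tag{2.2}$$

Call a label *late* if $l-i=M-1$, and *ordinary* otherwise. For late labels, with $y=1-\theta$,

$$T\Phi=\Phi(M-y)-\Phi(M),\qquad q_F=\int_{M-y}^M\{1-F(u)\}\,du,\qquad cy^2\le q_0\le Cy^2.\tag{2.3}$$

For ordinary labels, $q_0\ge c$ wherever $w_z>0$. Indeed, $q_0=\int_l^r\{F_0(s)-F_0(s-e)\}\,ds$, and for $s\in(l+\frac14,l+\frac34)$ the interval $(s-e,s)\cap(0,M)$ has length at least $\epsilon\wedge\frac14$.

**Lemma 1 (Identifiability).** *For all $\theta\in(0,1)$ and $v\in\mathbb R^M$,*

$$\sum_{z\text{ ordinary}}w_z(\theta)(v_z^Tv)^2\ge c|v|^2,\qquad W(\theta):=\sum_{z\text{ late}}w_z(\theta)\ge c.\tag{2.4}$$

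*Every direction satisfies*

$$|\Phi^\circ|^2+\int_0^M\Phi^2\le C\int(T\Phi)^2d\mu.\tag{2.5}$$

*In particular, $q_F$ determines $F\in\mathcal F$.*

*Proof.* Choose $i$ with $i-\theta\in[e_0,e_1]$. The labels $(i,i+j-1,i+j)$, $j=0,\dots,M$, have $w_z\ge c$. The last one is late. The others are ordinary and have $v_z^Tv=v_{j-1}-v_j$, where $v_0,\dots,v_{M-1}$ are the coordinates of $v$ and $v_{-1}=0$. This gives (2.4).

For $e\in(e_0,e_1-1)$ and $k=1,\dots,M$,

$$T\Phi(e+1,k,k+1)-T\Phi(e,k-1,k)=\Phi(k+1)-2\Phi(k)+\Phi(k-1).$$

Square and integrate over $e$. Since $\Phi(0)=0$ and $\Phi(M+1)=\Phi(M)$, these second differences determine $\Phi^\circ$ linearly, so $|\Phi^\circ|^2\le C\int(T\Phi)^2d\mu$. The rest of (2.5) follows from (2.1) and (2.4). ∎

Define the matrices

$$A(\theta)=\sum_z\frac{w_z}{q_0}v_zv_z^T,\qquad B(\theta)=\sum_z\frac{w_z}{q_0}v_zu_z^T,\qquad K(\theta)=\sum_z\frac{w_z}{q_0}u_zu_z^T,$$

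$$\Sigma_\theta=K(\theta)-B(\theta)^TA(\theta)^{-1}B(\theta),\qquad\Sigma=\int_0^1\Sigma_\theta\,d\theta .$$

Let $P$ be the differencing matrix: $(Pb)_k=b_k-b_{k-1}$, with $b_0=0$.

**Theorem 1.** *The function $\theta\mapsto\Sigma_\theta$ is bounded, $\Sigma$ is positive definite, and*

$$n^{1/2}\bigl(\bar F_n(k)-\bar F_0(k)\bigr)_{k=1}^M\xrightarrow{\mathcal D}N(0,P\Sigma^{-1}P^T).$$

*The estimator is asymptotically efficient, even if $f_E$ and the $\alpha_{lr}$ are known.*

**Remark 1.** The mean incubation time equals $M-\sum_{k=1}^M\bar F_0(k)$, so it is estimated efficiently too.

**Remark 2.** The strict inequality in (C2) cannot be dropped. Take plain rounding, $M\ge2$ and $E$ uniform on $[1,2]$. A direction with $\Phi(1)=0$ and $\Phi(x)=\Phi(\lceil x\rceil+1)$ at noninteger $x>0$ has $T\Phi=0$, so $\Sigma$ is singular.

We now describe the local limit. Fix $\theta_0\in[0,1)$ and put $x_j=\theta_0+j$ for $j=0,\dots,M-1$. Define matrices $A_t$ as follows.

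- For $t>0$, $A_t=A(\theta_0+)$.
- For $t<0$ and $\theta_0>0$, $A_t=A(\theta_0-)$.
- For $t<0$ and $\theta_0=0$, the phase wraps around: $(A_t)_{jk}=A_{j-1,k-1}(1-)$ for $j,k\ge1$, and row and column $0$ are zero. These entries involve only ordinary labels and are finite.

Let $Y$ be two-sided Brownian motion in $\mathbb R^M$, with $Y(0)=0$ and increments of covariance $A_t\,dt$. Consider the following conditions on continuous functions $V,H:\mathbb R\to\mathbb R^M$.

**(L1)** Each $G_j(t)=V_j(t)+\frac12f_0(x_j)t^2$ is convex, and $V'(t)=o(|t|)$ as $|t|\to\infty$.

**(L2)** $H_j\ge0$, and $G_j$ is affine on every interval where $H_j>0$.

**(L3)** $H'(t)=H'(0\pm)+\int_0^tA_sV(s)\,ds-Y(t)$ for $\pm t>0$.

**(L4)** If $\theta_0>0$, then $H'(0+)=H'(0-)$. If $\theta_0=0$, then instead $V(0)=0$.

If $\theta_0=0$, component $0$ lies at the boundary of the support. For this component we replace $t^2$ by $t_+^2$ in (L1), and require that $V_0=0$ and $H_0$ is constant on $(-\infty,0]$.

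**Theorem 2.** *For almost every path of $Y$, conditions (L1)–(L4) have exactly one solution $(V,H)$. Jointly for $j=0,\dots,M-1$, and with $V_{-1}=0$,*

$$n^{1/5}\{\hat F_n(x_j)-F_0(x_j)\}\xrightarrow{\mathcal D}V_j'(0+),$$

$$n^{2/5}\{\bar F_n(x_j)-\bar F_0(x_j)\}\xrightarrow{\mathcal D}V_j(0)-V_{j-1}(0).$$

**Remark 3.** Formally, $V$ minimizes $\frac12\int V^TA_tV\,dt-\int V^TdY$ subject to convexity of each $G_j$. At whole days there is the side condition $V(0)=0$, which the estimator acquires by itself, through Theorem 1. For plain rounding the coupling is between consecutive days:

$$v^TA(\theta)v=\sum_{j=0}^Ma(\theta+j)(v_j-v_{j-1})^2,\qquad a(x)=\sum_{k>x}\frac{f_E(k-x)}{(k-x)\{\bar F_0(k)-\bar F_0(x)\}},$$

where $v_{-1}=v_M=0$.

**Theorem 3.** *Let $x\in(0,M)$.*

*(i) $\hat F_n(x)-F_0(x)=O_p(n^{-1/5})$ uniformly in $F_0\in\mathcal F_\kappa$, and its limit in Theorem 2 is nondegenerate. No estimator of $F_0(x)$ has error $o_p(n^{-1/5})$ uniformly over $\mathcal F_{\kappa/2}$.*

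*(ii) If $x$ is not an integer, the same statements hold for $\bar F_n(x)$ and $\bar F_0(x)$, with rate $n^{-2/5}$.*

## 3. Computation of the nonparametric maximum likelihood estimator

Let $\psi_x=T[(\cdot-x)_+]$, so that $q_F=\int\psi_x\,dF(x)$. This is the kernel used in [5]. At the $i$th observation, $\psi_x$ is piecewise linear in $x$, with kinks only at integers and at $S_{L,i}-E_i$ and $S_{R,i}-E_i$.

Take all these points in $[0,M]$, together with $0,\dots,M$, as a grid. Mass between two neighboring grid points can be moved to those points, keeping its mean, without changing (1.1). So a maximizer on this finite grid exists, and the support reduction algorithm [10] can be used as in [5]. Only the grid changes, and no smoothing parameter is needed.

Let $\mathcal V_n$ be the space of directions $\sum_\tau a_\tau(\cdot-\tau)_+$ with $\sum_\tau a_\tau=0$, where $\tau$ runs through the atoms of $\hat F_n$. We use the convention $0/0=0$.

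**Lemma 2 (Optimality conditions).**

*(i) The function $\mathbb H_n(x)=1-\mathbb Q_n(\psi_x/\hat q)$ is nonnegative on $[0,M]$ and zero at the atoms of $\hat F_n$.*

*(ii) For a direction $\Phi$ with $T\Phi/\hat q$ bounded,*

$$\mathbb Q_n\frac{T\Phi}{\hat q}=(\mathbb Q_n-Q_0)\frac{T\Phi}{\hat q}-\int\frac{T\Phi\;TD}{\hat q}\,d\mu.\tag{3.1}$$

*This quantity is nonnegative if $\hat{\mathbb F}_n-\varepsilon\Phi$ is the integral of a member of $\mathcal F$ for small $\varepsilon>0$. It is zero if $\Phi\in\mathcal V_n$.*

*Proof.* Differentiating $\ell$ toward a point mass at $x$ gives $\mathbb H_n(x)\ge0$. Since $\int\mathbb H_n\,d\hat F_n=0$, (i) follows. Identity (3.1) follows from $q_0=\hat q-TD$ and (2.2). Its left side is the derivative of $-\ell/n$ along $\hat{\mathbb F}_n-\varepsilon\Phi$. For $\Phi\in\mathcal V_n$, both signs of $\varepsilon$ are allowed. ∎

## 4. Confidence intervals

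In [5], standard errors are computed from the observed Fisher information of the fitted masses, with their locations treated as known. In our model the locations are random and their number tends to infinity, so parametric theory does not justify this. The procedure is nevertheless correct.

The observed information is the quadratic form $\Psi\mapsto\mathbb Q_n(T\Psi/\hat q)^2$ on $\mathcal V_n$. Define the symmetric matrix $\hat\Sigma_n$ by

$$b^T\hat\Sigma_nb=\min\bigl\{\mathbb Q_n(T\Psi/\hat q)^2:\ \Psi\in\mathcal V_n,\ \Psi^\circ=b\bigr\}.\tag{4.1}$$

If the observed information matrix is invertible, $\hat\Sigma_n^{-1}/n$ is exactly the covariance matrix of $(\hat{\mathbb F}_n(k))_{k=1}^M$ obtained from its inverse by the delta method.

**Theorem 4.** *With probability tending to one, $\hat\Sigma_n$ is well defined, and $\hat\Sigma_n\to\Sigma$ in probability. Hence, with $\hat\sigma_n(k)^2=(P\hat\Sigma_n^{-1}P^T)_{kk}$, the interval*

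$$\bar F_n(k)\pm1.96\,\hat\sigma_n(k)/\sqrt n$$

*is an asymptotic 95% confidence interval for $\bar F_0(k)$, $k=1,\dots,M$.*

No estimate of $f_E$, $f_0$ or the $\alpha_{lr}$ is required.

## 5. Conclusion

Exact exposure times reveal the incubation time distribution within days, even though onset is never observed within days. The same unsmoothed MLE estimates $F_0$ at the optimal rate and the daily averages efficiently, and the Fisher information intervals of the discrete model can still be used for the latter.

Our conditions cover the truncated exponential distribution used as an example in [5]. We have not treated an unknown bound $M$, or densities that vanish at an endpoint, such as the Weibull example there. The law of the local limit is characterized by (L1)–(L4), but we have no closed form for it.

## 6. Appendix. Proofs

Put $\delta=n^{-1/5}$. We freely restrict attention to events whose probability tends to one. We use three standard facts.

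**(a)** Convex 1-Lipschitz functions on an interval of length $t$, bounded by $t$, have supremum norm entropy at most $C(t/u)^{1/2}$ at level $u$ ([1]; [17], Corollary 2.7.10).

**(b)** Functions with a fixed bound on their supremum and variation have $L_2(Q)$ bracketing entropy at most $C/u$, for every probability measure $Q$ ([17], Theorem 2.7.5).

**(c)** If the class $\{((q_F+q_0)/2)^{1/2}:F\in\mathcal F\}$ has $L_2(\mu)$ bracketing entropy at most $Cu^{-1/2}$, then $h^2:=\int(\hat q^{1/2}-q_0^{1/2})^2d\mu=O_p(n^{-4/5})$, with tail bounds depending only on $C$ ([15], Theorem 7.4).

**Lemma 3 (Global rates).** *Uniformly in $F_0\in\mathcal F_\kappa$, we have $h+|D^\circ|=O_p(\delta^2)$,*

$$\|D\|_\infty=O_p(n^{-8/25}),\qquad\|D'\|_\infty=O_p(n^{-4/25}),$$

*and*

$$\int_0^1\frac{\{D(M-y)-D(M)\}^2}{y^2+|D(M-y)-D(M)|}\,dy=O_p(\delta^4).\tag{6.1}$$

*The length $\gamma$ of the longest open subinterval of $(0,M)$ without atoms of $\hat F_n$ is $O_p(n^{-4/25})$.*

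*Proof.* A bracket $0\le q^-\le q_F\le q^+$ gives a bracket in (c) of squared size at most $\int(q^+-q^-)^2/q_0\,d\mu$. For ordinary labels, apply (a) to $\mathbb F$ on $[0,M]$.

For late labels, consider the pieces $y\in(t/2,t]$, $t=1,\frac12,\frac14,\dots$. By (2.3), fact (a) applies to $q_F$ on each piece. Accuracy $ut^{3/4}$ costs entropy $Ct^{1/8}u^{-1/2}$ and contributes $Cu^2t^{1/2}$ to the squared size. Both are summable, so (c) gives $h=O_p(\delta^2)$.

We have $\int(TD)^2/(\hat q+q_0)\,d\mu\le2h^2$. So (2.3) and (2.4) give (6.1), and (2.5) gives $|D^\circ|^2+\int_0^MD^2=O_p(\delta^4)$.

A convex function $g$ satisfies $|g(x)|+t|g'(x)|\le Ct^{-1}\int_{x-t}^{x+t}|g|$. Applying this to $g=D+(\cdot-x)^2/(2\kappa)$ yields

$$|D(x)|+t|D'(x)|\le C\bigl\{t^2+t^{-1/2}\|D\|_{L_2[x-t,x+t]}\bigr\},\qquad x\in\mathbb R,\ t>0.\tag{6.2}$$

Take $t=n^{-4/25}$ to get the supremum bounds. Finally, $\kappa\gamma\le2\|D'\|_\infty$. ∎

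The next lemma is the main step.

**Lemma 4 (Local rates).** *Fix $\theta_0\in[0,1)$, and let $d(x)$ be the distance from $x$ to $\theta_0+\mathbb Z$. For every sufficiently small fixed $\eta\in(0,\kappa/4]$ there is a random $\lambda=O_p(\delta)$, uniformly in $F_0\in\mathcal F_\kappa$, such that, with $m(x)=\lambda\vee d(x)$,*

$$\frac{|D(x)|}{m(x)^2}+\frac{|D'(x)|}{m(x)}\le\eta,\qquad x\in\mathbb R.\tag{6.3}$$

*Moreover, if $x\in\theta_0+\mathbb Z$ and $t\ge\lambda$, each of the intervals $x\pm(t,2t)$ that lies in $(0,M)$ contains an atom of $\hat F_n$.*

*Proof.* Let $\lambda_0=\delta+(|D^\circ|/\eta)^{1/2}=O_p(\delta)$, and let $\lambda$ be the smallest number $\ge\lambda_0$ for which (6.3) holds. By Lemma 3, $\lambda=o_p(1)$.

If one of the intervals $x\pm(t,2t)$ had no atom, $D'$ would decrease by at least $\kappa t$ across it, whereas (6.3) allows at most $3\eta t$. So it remains to show $\lambda=O_p(\delta)$.

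*Step 1: an admissible perturbation.* Define the 1-periodic weight

$$\chi(x)=\{1+\lambda^{-2}\sin^2\pi(x-\theta_0)\}^{-3}.$$

It satisfies $\chi\asymp(\lambda/m)^6$, $|\chi'|\le C\chi/m$ and $|\chi''|\le C\chi/m^2$. Also $\int_0^1\chi\le C\lambda$ and $\int_0^1\chi m^2\le C\lambda^3$.

Choose a smooth function $R$ that vanishes on $(-\infty,0]$, agrees with $D$ at $1,\dots,M$, and has $|R|+|R'|+|R''|\le C|D^\circ|\le C\eta\lambda^2$. Then $\tilde D=D-R$ satisfies $|\tilde D|\le C\eta m^2$ and $|\tilde D'|\le C\eta m$.

Fix $a\in(0,\frac15)$ such that $(M-5a,M)$ misses $\theta_0+\mathbb Z$. By Lemma 3 there are atoms $\tau_1\in[M-4a,M-3a]$ and $\tau_2\in[M-2a,M-a]$. Let $\Phi$ be the continuous function that equals $\chi\tilde D$ on $(-\infty,\tau_1]$, is zero on $[\tau_2,\infty)$, and is affine in between. Then

$$\Phi^\circ=0,\qquad|\Phi|+|\Phi'|\le C\chi m.$$

On $(-\infty,\tau_1)$, the second derivative of $\hat{\mathbb F}_n-\varepsilon\Phi$ is the measure

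$$(1-\varepsilon\chi)\,d\hat F_n+\varepsilon\{\chi(f_0+R'')-2\chi'\tilde D'-\chi''\tilde D\}\,dx .$$

The expression in braces is zero for $x<0$ and at least $\chi(\kappa-C\eta)$ for $x>0$. This is positive for small $\eta$. The additional kinks at $\tau_1$ and $\tau_2$ are absorbed by the atoms there if $\varepsilon$ is small. So $\hat{\mathbb F}_n-\varepsilon\Phi$ is the integral of a member of $\mathcal F$.

For late labels, $T\Phi=0$ when $y\le a$. Thus $c\le\hat q\le C$, $\mu$-almost everywhere on $\{T\Phi\ne0\}$, and Lemma 2 gives

$$\int\frac{T\Phi\;TD}{\hat q}\,d\mu\le(\mathbb Q_n-Q_0)\frac{T\Phi}{\hat q}.\tag{6.4}$$

*Step 2: the left side.* Put $\rho=D-\Phi/\chi$. We bound $\int\chi\rho^2$ on three pieces.

- On $[0,\tau_1]$ we have $\rho=R$, which contributes at most $C\lambda|D^\circ|^2$.
- On $[\tau_1,\tau_2]$ we have $|\rho|\le C$ and $\chi\le C\lambda^6$.
- On $[\tau_2,M]$ we have $\rho=D$. If $\theta_0>0$, again $\chi\le C\lambda^6$. If $\theta_0=0$, the denominator in (6.1) is at most $Cm^2$ here, and $\chi m^2\le C\lambda^2$. The contribution is then at most $O_p(\delta^4)\lambda^2+C\lambda|D^\circ|^2$.

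Altogether, $\int_0^M\chi\rho^2\le O_p(\delta^4)\lambda+C\lambda^6$.

Because $\chi$ is periodic and $\Phi^\circ=0$,

$$TD=T\Phi/\chi(\theta)+u_z^TD^\circ+v_z^T\rho_\theta .$$

Therefore

$$T\Phi\;TD\ge\tfrac12(T\Phi)^2/\chi-C\chi\bigl(|D^\circ|^2+|\rho_\theta|^2\bigr).$$

By (2.4), $\int(T\Phi)^2/\chi\,d\mu\ge c\int_0^M\chi(D-\rho)^2$. So the left side of (6.4) is at least

$$c\int_0^M\chi D^2-O_p(\delta^4)\lambda-C\lambda^6 .$$

*Step 3: the right side.* For $|s|\le\frac12$, let $Z_z(s)$ be the $(\mathbb Q_n-Q_0)$-measure of the observations with label $z$ and phase between $\theta_0$ and $\theta_0+s$ modulo 1, multiplied by the sign of $s$. The maximal inequality for empirical distribution functions gives $\mathbb E\sup_{|s|\le t}Z_z(s)^2\le Ct/n$. Summing over $t=2^k\delta$, $k\ge0$, we obtain

$$\max_z\sup_s\frac{|Z_z(s)|}{\delta\vee|s|}=O_p(\delta^2).$$

For each label, the integrand in (6.4) agrees almost surely with $g=T\Phi/(\hat q\vee c)$. This function vanishes at phases $0$ and $1$, so it is Lipschitz on the circle, and $|g|+|g'|\le C\chi m$. Integration by parts against $Z_z$ bounds the right side of (6.4) by

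$$O_p(\delta^2)\Bigl(\lambda^6+\int_0^1\chi m^2\Bigr)=O_p(\delta^2)\lambda^3.$$

Since $\lambda\ge\delta$, Steps 2 and 3 give

$$\int_0^M\chi D^2\le O_p(\delta^2)\lambda^3+C\lambda^6.\tag{6.5}$$

*Step 4: minimality of $\lambda$.* Suppose $\lambda>\lambda_0$. Then (6.3) fails at some $x$ when $\lambda$ is replaced by $\lambda_0\vee(\lambda/2)$. Necessarily $d(x)<\lambda$ and

$$|D(x)|/\lambda^2+|D'(x)|/\lambda>\eta/4.$$

Applying (6.2) with $t$ a small constant multiple of $\eta\lambda$ gives

$$c\eta^5\lambda^5\le\int_{x-\lambda}^{x+\lambda}D^2\le C\int_0^M\chi D^2+2\lambda|D^\circ|^2 .$$

With (6.5) and $\lambda=o_p(1)$, this yields $\lambda^2=O_p(\delta^2)$. ∎

### Proof of Theorem 1

*The least favorable direction.* Fix $b\in\mathbb R^M$. Let $\Phi$ be the direction with $\Phi^\circ=b$ and $\Phi_\theta=-A(\theta)^{-1}B(\theta)b$, and put $s=T\Phi/q_0$.

Let $A_o,B_o$ be the parts of $A,B$ that come from ordinary labels. They are piecewise Lipschitz, and $A_o$ is uniformly positive definite by (2.4). Let $\mathbf e$ be the last unit vector and $q_*(\theta)$ the common value of $q_0$ on late labels. The equation for $\Phi_\theta$ reads

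$$A_o\Phi_\theta+B_ob+\nu\mathbf e=0,\qquad \nu=(W/q_*)(\mathbf e^T\Phi_\theta-b_M).$$

Solving for $\nu$ gives

$$\nu=-\frac{\mathbf e^TA_o^{-1}B_ob+b_M}{q_*/W+\mathbf e^TA_o^{-1}\mathbf e}.$$

Thus $\nu$ and $\Phi$ are bounded and piecewise Lipschitz. Since $\Phi(M-y)-\Phi(M)=q_*\nu/W$ for $0<y<1$, we have

$$|\Phi(M-y)-\Phi(M)|\le Cy^2,\qquad|\Phi'(M-y)|\le Cy\ \text{ a.e.},\qquad0<y<M.\tag{6.6}$$

Hence $s$ is bounded, and so is $b^T\Sigma_\theta b=\sum_zw_zq_0s^2$.

By (2.1) and the choice of $\Phi_\theta$, every direction $\Lambda$ satisfies

$$\int s\,T\Lambda\,d\mu=b^T\Sigma\Lambda^\circ.\tag{6.7}$$

In particular $Q_0s^2=b^T\Sigma b$, which is at least $c|b|^2$ by (2.5). Also $Q_0s=0$ by (2.2). We shall prove

$$b^T\Sigma D^\circ=(\mathbb Q_n-Q_0)s+o_p(n^{-1/2}).\tag{6.8}$$

*Approximation in $\mathcal V_n$.* In general $\Phi$ is discontinuous at the integers, and this is where Lemma 4 is needed. Let $J$ consist of $0,\dots,M-1$ and the break points of $\Phi$ in $(0,M)$. Put $t_n=\delta\log n$ and $y_n=n^{-1/10}$. At each atom $\tau$ set

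$$\Psi(\tau)=\begin{cases}\Phi(k)&\text{if }|\tau-k|\le2t_n\text{ for an integer }k<M,\\ \Phi(M)&\text{if }\tau\ge M-y_n,\\ \Phi(\tau)&\text{otherwise.}\end{cases}$$

Interpolate linearly between the atoms, and extend by constants.

By Lemma 4, for each $x\in J$ there are atoms in $x\pm(t_n,2t_n)$ and in $x\pm(2t_n,4t_n)$, on the right only if $x=0$. Moreover $\gamma=o_p(y_n)$. Therefore $\Psi\in\mathcal V_n$, $\Psi^\circ=b$, and $\Psi$ is constant on $[M-y_n/2,\infty)$.

Where $T\Psi\ne0$ we have $q_0\ge cy_n^2$, so $\hat q/q_0\to1$ uniformly there, by Lemma 3. Thus $\hat s=T\Psi/\hat q$ is bounded by a constant, by (6.6), and Lemma 2 gives

$$\int\hat s\,TD\,d\mu=(\mathbb Q_n-Q_0)\hat s.\tag{6.9}$$

Write $\Psi-\Phi=\Lambda_1+\Lambda_2$, where $\Lambda_1$ is the restriction to the $4t_n$-neighborhood of $J$. Both parts vanish at the integers. By (6.6), $|\Lambda_2(M-y)|$ is at most $C\gamma y$ for $y\ge2y_n$, and at most $Cy^2$ for $y<2y_n$. The functions $g_i=T\Lambda_i/q_0$ are therefore bounded, and

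$$Q_0g_1^2\le Ct_n,\qquad Q_0g_2^2\le C\int_0^M\frac{\Lambda_2(M-y)^2}{y^2}\,dy\le C(\gamma^2+y_n^3)=o_p(n^{-1/5}).$$

Furthermore,

$$\hat s-s=g_1+g_2-\hat s\,TD/q_0,$$

so $Q_0(\hat s-s)^2=o_p(1)$. We integrate each of the three terms against $TD\,d\mu$.

- The function $g_1$ is supported on phases of total length $O(t_n)$, where $|TD|\le Ct_n^2$ by Lemmas 3 and 4. This gives $O_p(t_n^3)$.
- The identity $TD=(\hat q^{1/2}-q_0^{1/2})^2+2q_0^{1/2}(\hat q^{1/2}-q_0^{1/2})$ bounds the second term by $Ch^2+2h(Q_0g_2^2)^{1/2}$.
- The third term is $O_p(h^2)$, since $\hat q/q_0\to1$ where $\hat s\ne0$.

All three are $o_p(n^{-1/2})$. By (6.7), the left side of (6.9) is therefore $b^T\Sigma D^\circ+o_p(n^{-1/2})$.

*The empirical term.* For ordinary labels, $\hat s$ has uniformly bounded variation in $\theta$. For late labels the same is true on each dyadic piece $y\in(t/2,t]$. Indeed, by (6.6), $T\Psi$ has supremum and variation at most $Ct^2$ there and vanishes for $y\le y_n/2$, while $1/\hat q$ is monotone and at most $Ct^{-2}$ on the remaining part.

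The piece has probability at most $Ct^3$. Apply (b) to the conditional law on it, with accuracy $ut^{-1/2}$, and sum over the pieces. This places $\hat s$ in a fixed, uniformly bounded class with $L_2(Q_0)$ bracketing entropy $O(1/u)$. The class is Donsker, so $(\mathbb Q_n-Q_0)(\hat s-s)=o_p(n^{-1/2})$ by [16], Lemma 19.24. This proves (6.8). The squares of the class form a Glivenko–Cantelli class, so also

$$\mathbb Q_n\hat s^2\to b^T\Sigma b\quad\text{in probability.}\tag{6.10}$$

By (6.8) and the Cramér–Wold device, $\sqrt nD^\circ\to N(0,\Sigma^{-1})$ in distribution. The error vector in the theorem is $PD^\circ$.

*Efficiency.* For a $C^2$ direction $\Lambda$, the path $\mathbb F_0+\varepsilon\Lambda$ stays in the model for small $|\varepsilon|$ and has the bounded score $T\Lambda/q_0$. By (6.6), we can choose such $\Lambda$ with $\Lambda^\circ=b$ and $\int_0^My^{-2}(\Lambda-\Phi)^2(M-y)\,dy$ arbitrarily small. So $s$ lies in the closure of the tangent space. By (6.7) it is the efficient influence function of $b^T\Sigma(\mathbb F(k))_{k=1}^M$. Efficiency follows from (6.8) and [16], Lemma 25.23. ∎

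### Proof of Theorem 2

*Uniqueness.* Let $(V,H)$ and $(\tilde V,\tilde H)$ be solutions for the same path $Y$. Put $\Delta=V-\tilde V$ and $\Gamma=H-\tilde H$. Then $\Gamma''=A_t\Delta$ on each half-line. By (L2),

$$\Gamma_j\,d\Delta_j'=-H_j\,d\tilde G_j'-\tilde H_j\,dG_j'\le0 .$$

Let $\zeta\ge0$ be smooth, equal to one on $[-L,L]$ and zero outside $[-2L,2L]$, with $|\zeta'|\le C/L$ and $|\zeta''|\le C/L^2$. By (L4), $\Delta(0)^T\{\Gamma'(0+)-\Gamma'(0-)\}=0$. Integration by parts therefore leaves no term at the origin, and

$$\int\zeta\,\Delta^TA_t\Delta=\int\zeta\,\Gamma^Td\Delta'-\int\Delta^T(2\zeta'\Gamma'+\zeta''\Gamma)\le-\int\Delta^T(2\zeta'\Gamma'+\zeta''\Gamma).\tag{6.11}$$

Fix a large integer $p$. By (L1), if $L$ is large, $G_j'$ is nonconstant on every subinterval of $[L,2L]$ of length $L/(3p)$. Such an interval contains a zero of $H_j$, where $\Gamma_j\le0$. Likewise it contains a point where $\Gamma_j\ge0$, and hence a zero of $\Gamma_j$. By Rolle's theorem, each subinterval of length $L/p$ contains zeros of both $\Gamma_j$ and $\Gamma_j'$. So, in $L_2[L,2L]$,

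$$\|\Gamma_j\|\le(L/p)\|\Gamma_j'\|,\qquad\|\Gamma_j'\|\le(L/p)\|\Gamma_j''\|\le C(L/p)\|\Delta\|.$$

The same holds on $[-2L,-L]$. In the case $\theta_0=0$, component $0$ has $\Delta_0=0$ on the negative half-line and contributes nothing there.

With $\mathcal E(L)=\int_{-L}^L|\Delta|^2$, (6.11) gives $\mathcal E(L)\le(C/p)\,\mathcal E(2L)$ for all large $L$. But $\mathcal E(L)=O(L^5)$ by (L1). Choosing $C/p<2^{-6}$ and iterating gives $\Delta=0$. Then $\Gamma_j$ is affine on each half-line, and its zeros force $\Gamma=0$.

*The local equations.* Put

$$V_{n,j}(t)=\delta^{-2}D(x_j+\delta t),\qquad H_{n,j}(t)=\delta^{-4}\mathbb H_n\bigl((x_j+\delta t)_+\bigr),$$

$$G_{n,j}(t)=\delta^{-2}\{\hat{\mathbb F}_n(x_j+\delta t)-\mathbb F_0(x_j)-\delta tF_0(x_j)\}.$$

By Lemma 2(i), $G_{n,j}$ and $H_{n,j}$ satisfy (L2) on any compact set for large $n$. The function $G_{n,j}$ is convex, and $G_{n,j}-V_{n,j}$ converges locally uniformly to the parabola in (L1), by continuity of $f_0$. By Lemma 4, $V_n$ and $V_n'$ are $O_p(1)$ on compact sets.

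Let $\mathcal I=(x,x']\subset(0,M)$ contain no integer and stay away from $M$. By the definition of $\mathbb H_n$ and (3.1),

$$\mathbb H_n'(x')-\mathbb H_n'(x)=-\mathbb Q_n\frac{T1_{\mathcal I}}{\hat q}=\int\frac{T1_{\mathcal I}\;TD}{\hat q}\,d\mu-(\mathbb Q_n-Q_0)\frac{T1_{\mathcal I}}{\hat q}.$$

Apply this between $x_j\pm0$ and $x_j+\delta t$, and multiply by $\delta^{-3}$.

In the integral, $\hat q\to q_0$ uniformly, and $D^\circ=o_p(\delta^2)$ by Theorem 1. If $\theta_0=0$ and $t<0$, the integral also involves $\delta^{-2}D(M+\delta s)$ for $t<s<0$. This tends to zero in $L_2(ds)$, because (6.1) and (6.3) give

$$\int_0^{\delta|t|}\{D(M-y)-D(M)\}^2dy=O_p(\delta^6).$$

For the empirical term, use the processes $Z_z$ of Lemma 4. The local empirical processes $\delta^{-3}Z_z(\delta\,\cdot)$ converge to independent two-sided Brownian motions, whose variance parameters are the one-sided limits of $w_zq_0$. Integration by parts lets us replace $1/\hat q$ by the one-sided limit of $1/q_0$, since the difference has supremum and variation $o_p(1)$ on the window. We obtain, uniformly on compact sets,

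$$H_n'(t)=H_n'(0\pm)+\int_0^tA_sV_n(s)\,ds-Y_n(t)+o_p(1),\qquad\pm t>0,\tag{6.12}$$

where $Y_n\to Y$ in distribution. If $\theta_0>0$, almost surely no observation has phase $\theta_0$, so $H_n'(0+)=H_n'(0-)$. If $\theta_0=0$, then $V_n(0)=o_p(1)$ by Theorem 1.

*Convergence and existence.* On the event $\{\lambda\le L\delta\}$, Lemma 4 gives zeros of $H_{n,j}$ in $(L,2L)$ and in $(4L,8L)$. The same holds on the left, except for the constant boundary component. With (6.12), this shows that $H_n(0)$ and $H_n'(0\pm)$ are $O_p(1)$.

Hence $V_n$, $H_n$, $Y_n$ and the restrictions of $H_n'$ to the two half-lines are tight for locally uniform convergence, with continuous limits. They are tight jointly with the variables $\lambda/\delta$ belonging to a sequence $\eta\downarrow0$.

Take a convergent subsequence and an almost sure representation. Its limit satisfies (L1)–(L4), the growth condition coming from (6.3). This proves existence for almost every $Y$. Any two subsequential limits can be coupled to have the same $Y$, and then they coincide by uniqueness. So the full sequence converges, which gives the assertion about $\bar F_n$.

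*The derivative at zero.* Brownian scaling and Blumenthal's zero-one law give

$$\limsup_{t\downarrow0}t^{-2}\int_0^tY_j(s)\,ds=\infty\quad\text{almost surely.}$$

If $H_j(0)=0$, then for $t\downarrow0$,

$$0\le H_j(t)=H_j'(0+)t+O(t^2)-\int_0^tY_j(s)\,ds,$$

which forces $H_j'(0+)>0$. So, almost surely, $H_j(0)>0$ or $H_j'(0+)>0$.

In either case, in the almost sure representation there is an $\varepsilon>0$ such that $H_{n,j}>0$ on $(0,\varepsilon]$ for large $n$. In the second case this uses $H_{n,j}(0)\ge0$ and the uniform convergence of $H_{n,j}'$. Thus $G_{n,j}$ is affine on $[0,\varepsilon]$, and

$$\delta^{-1}D'(x_j)=G_{n,j}'(0+)\to G_j'(0+)=V_j'(0+).\qquad∎$$

If $\theta_0>0$, then $H_j$ is nonnegative and continuously differentiable, so the last argument shows that $H_j(0)>0$ almost surely. Consequently,

$$\mathbb P\bigl(\hat F_n\text{ has an atom within }n^{-1/2}\text{ of }\theta_0+\mathbb Z\bigr)\to0,\qquad\theta_0\in(0,1).\tag{6.13}$$

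### Proof of Theorem 3

The uniform upper bounds follow from (6.3), with $\theta_0$ the fractional part of $x$.

Choose a smooth $\phi$ supported on $[-1,1]$, with $|\phi''|\le\kappa/2$ and $\phi'(0)\ne0$. Take $\phi(0)=0$ if $x$ is an integer, and $\phi(0)\ne0$ otherwise. For $L>0$ put

$$\mathbb F_{n,L}=\mathbb F_0+(L\delta)^2\phi\bigl((\cdot-x)/(L\delta)\bigr).$$

For large $n$, $F_{n,L}\in\mathcal F_{\kappa/2}$, and the perturbation vanishes at all integers and near $M$. By (2.1),

$$\int(q_{F_{n,L}}-q_0)^2/q_0\,d\mu\le CL^5/n.$$

The likelihood ratio of the sample thus has bounded second moment, so these alternatives are contiguous to $F_0$. Moreover,

$$F_{n,L}(x)-F_0(x)=L\delta\phi'(0),\qquad\bar F_{n,L}(x)-\bar F_0(x)=L^2\delta^2\phi(0).$$

Suppose an estimator $\tilde F_n(x)$ satisfies $\delta^{-1}\{\tilde F_n(x)-F_0(x)\}\to a$ in probability under $F_0$, for a constant $a$. By contiguity, its rescaled error under $F_{n,L}$ tends to $a-L\phi'(0)$.

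For $a=0$, this excludes a uniform $o_p(\delta)$ error. For the MLE and large $L$, it contradicts the uniform upper bound on $\mathcal F_{\kappa/2}$, so the limit in Theorem 2 is nondegenerate. The same argument with $\delta^2$ and $L^2\phi(0)$ proves (ii). ∎

### Proof of Theorem 4

Apply the construction of $\Psi$ in the proof of Theorem 1 to the unit vectors $b$. It shows that $\Psi\mapsto\Psi^\circ$ maps $\mathcal V_n$ onto $\mathbb R^M$, with probability tending to one. Then (4.1) defines a quadratic form. For fixed $b$, (6.10) gives $b^T\hat\Sigma_nb\le b^T\Sigma b+o_p(1)$.

For the reverse inequality, divide $(0,1)$ into $\lceil\sqrt n\rceil$ equal cells. Let $\theta_0$ lie in the cell $\mathcal I$, with midpoint $\theta_{\mathcal I}$. If $\mathcal I+\mathbb Z$ contains an atom, put $\omega_n(\theta_0)=0$. Otherwise put

$$\omega_n(\theta_0)=\min_{v,v'\in\mathbb R^M}\frac1{|\mathcal I|}\,\mathbb Q_n\left[\frac{1_{\mathcal I}(\theta)}{\hat q^2}\Bigl\{u_z^Tb+v_z^T\Bigl(v+\frac{\theta-\theta_{\mathcal I}}{|\mathcal I|}v'\Bigr)\Bigr\}^2\right].$$

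On cells of the second kind, $\theta\mapsto\Psi_\theta$ is affine for every $\Psi\in\mathcal V_n$. Hence $b^T\hat\Sigma_nb\ge\int_0^1\omega_n$.

Fix a point $\theta_0\in(0,1)$ at which all $w_z$ are continuous. By (6.13), its cell is of the second kind with probability tending to one. Since $n|\mathcal I|\to\infty$ and $\hat q\to q_0$ uniformly, the coefficients of the quadratic function being minimized converge in probability to those of

$$b^TK(\theta_0)b+2v^TB(\theta_0)b+v^TA(\theta_0)v+\tfrac1{12}v'^TA(\theta_0)v'.$$

As $A(\theta_0)$ is positive definite, $\omega_n(\theta_0)\to b^T\Sigma_{\theta_0}b$ in probability. Bounded convergence now gives

$$\mathbb E\int_0^1\{b^T\Sigma_\theta b-\omega_n(\theta)\}_+\,d\theta\to0 .$$

Thus $b^T\hat\Sigma_nb\ge b^T\Sigma b-o_p(1)$. Polarization gives $\hat\Sigma_n\to\Sigma$ in probability, and the coverage statement follows from Theorem 1. ∎

## References

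[1] Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393–398.

[2] Doss, C. R. (2019). Concave regression: value-constrained estimation and likelihood ratio-based inference. *Math. Program.* **174**, 5–39.

[3] Dümbgen, L., Freitag, S. and Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. *Math. Methods Statist.* **13**, 69–81.

[4] Gloria, A., Neukamm, S. and Otto, F. (2020). A regularity theory for random elliptic operators. *Milan J. Math.* **88**, 99–170.

[5] Groeneboom, P. (2023). Estimation of the incubation time distribution in the singly and doubly interval censored model. arXiv:2310.04225.

[6] Groeneboom, P. (2024). Nonparametric estimation of the incubation time distribution. *Electron. J. Statist.* **18**, 1917–1969.

[7] Groeneboom, P. and Jongbloed, G. (2025). Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

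[8] Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29**, 1620–1652.

[9] Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

[10] Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2008). The support reduction algorithm for computing non-parametric function estimates in mixture models. *Scand. J. Statist.* **35**, 385–399.

[11] Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008). Current status data with competing risks: limiting distribution of the MLE. *Ann. Statist.* **36**, 1064–1089.

[12] Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24**, 540–568.

[13] Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

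[14] Reich, N. G., Lessler, J., Cummings, D. A. T. and Brookmeyer, R. (2009). Estimating incubation period distributions with coarse data. *Stat. Med.* **28**, 2769–2784.

[15] van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

[16] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

[17] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
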